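# How Errors Compound in a Pipeline of Subtasks: Minimax Regret of LLM Selection in Every Embedding Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agentic systems split a query into $K$ subtasks and assign one of $N$ large language models (LLMs) to each. Every output becomes the next input, so the best LLM for a subtask need not be the one with the best immediate reward. We study online selection in such pipelines, assuming only that rewards are Lipschitz and that each LLM is non-expansive on a $D$-dimensional normed embedding space. Perturbations then persist for some number $\tau\le K$ of subtasks, and existing discretization arguments multiply the error by $\tau$. We show that the correct multiplier is a geometric quantity $\Gamma$, determined by the smallest cap of width $1/\tau$ of the unit ball. For every norm, the minimax regret over $T$ queries with sampled outputs is
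$$KT\min\{1,\ \Gamma\,(N/T)^{1/(D+2)}\},$$
up to absolute constants and a factor $(K\log(KNT))^{O(1/D)}$. Euclidean embeddings have $\Gamma\asymp\tau^{1/2+1/(2D)}$, and no norm has $\Gamma$ below a constant times $\sqrt\tau$. The $\ell_1$ and $\ell_\infty$ norms have $\Gamma\asymp\tau$. The number of queries needed to learn a Euclidean pipeline therefore grows with its depth as $K^{D/2+O(1)}$, in place of the previous $K^{D+O(1)}$. We also prove upper and lower bounds for deterministic outputs. All results apply to episodic reinforcement learning with non-expansive dynamics.

**Keywords:** online LLM selection · minimax regret · Lipschitz reinforcement learning · convex geometry.

## 1 Introduction

Many LLM applications are pipelines. One model condenses a document, a second answers a question from the condensed text, and a third explains the answer. Several models are available for each step, and their merits must be learned from the queries as they arrive.

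Atalar, Zhang and Joe-Wong [1] formulated this problem as a contextual bandit whose benchmark is the best sequence of LLMs for each query. They treat each LLM as a non-expansive map on sentence embeddings, and they select by an upper confidence bound on the immediate net reward. The proof of their $\tilde O(\sqrt T)$ regret bound introduces an alignment condition: the chosen and optimal LLMs give close outputs whenever their immediate net rewards are close. This excludes two summarizers that earn the same grade but differ in their usefulness to the next model. Their own experiments find only a weak link between summary scores and final accuracy. We therefore ask: **What does it cost to learn the downstream effects of LLM choices, and how does that cost grow with the depth of the pipeline?**

**Research Challenges.** Without alignment, the problem is reinforcement learning on a metric space. The usual method groups inputs into cells of diameter $\sigma$. If perturbations persist for $\tau$ subtasks, the value function varies by $\tau\sigma$ within a cell, and this error is paid at each subtask. Average regret $\epsilon$ per subtask then requires about $(\tau/\epsilon)^D$ cells. No argument based only on covering numbers and the triangle inequality can improve this by much, since our lower bound shows that it is essentially the truth in $\ell_\infty$.

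We replace the cells by heavily overlapping balls, arranged so that two inputs in a common ball always produce two outputs in a common ball. The radius can then be $\epsilon$ instead of $\epsilon/\tau$. The price is that the intersection of any two nearly tangent balls must contain the center of one of our balls. If two Euclidean balls of radius $\epsilon$ overlap to depth $\epsilon/\tau$, their intersection has width about $\epsilon/\sqrt\tau$ in all directions but one. If two cubes overlap at a corner, it has width $\epsilon/\tau$ in every direction. We prove that the volume of this intersection determines the difficulty of learning, for every norm.

Our main **contributions** are the following.

- We give an **algorithm**, Overlap Bandits, whose regret scales with the cap quantity $\Gamma$ in place of $\tau$. It needs no alignment condition and no model of the LLMs' outputs (Theorems 1 and 2).
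- We prove **lower bounds for every norm** with the same factor $\Gamma$. They hold even when the rewards are linear and known (Theorems 3 and 4).
- We show that **Euclidean embeddings are essentially optimal**. Every norm has $c\sqrt\tau\le\Gamma\le2\tau$, and the $\ell_q$ norms with $1\le q\le 2$ give the intermediate exponents (Theorem 5).

Sec. 2 reviews earlier work and Sec. 3 defines the problem. Sec. 4 presents the algorithm and Sec. 5 the regret bounds. Sec. 6 compares norms, and Sec. 7 concludes.

## 2 Related Work

**LLM Selection in Pipelines.** Our model and benchmark come from [1], which builds on NeuralUCB [2]. Chen et al. [3] optimize a fixed assignment of models to modules under monotonicity assumptions. Both works assume a link between the quality of a single step and the quality of the final result. We assume none.

**Reinforcement Learning in Metric Spaces.** The closest results are those of Yang, Ni and Wang [4] for deterministic systems, and of Song and Sun [5], Sinclair, Banerjee and Yu [6] and Domingues et al. [7] for stochastic ones. See [8] for recent work on kernel smoothing. The exponent $(D+1)/(D+2)$ of $T$ is known to be optimal for Lipschitz problems [6], and expansive dynamics force an exponential dependence on the horizon [9]. These upper bounds pay the Lipschitz constant of the value function, times the resolution, at every step. State aggregation has the same loss [11]. To our knowledge, no earlier regret bound improves on this loss using the shape of the norm, or shows when it is necessary. Our step size and the pattern of our optimism proof are those of Jin et al. [10].

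**Numerical Optimal Control.** When the dynamics are known, interpolation schemes can have error $\Delta x/\sqrt{\Delta t}$ rather than $\Delta x/\Delta t$; see, for example, [12]. This is a precedent for the Euclidean square root. Such schemes evaluate the dynamics at prescribed grid points, which an online learner cannot do. Representing a Bellman subsolution as a maximum of basis functions comes from max-plus methods [13]. Keeping a real and a virtual trajectory within a fixed distance is the idea behind approximate bisimulation [14].

**Caps of Convex Bodies.** Our intersections of balls are Macbeath regions, whose relation to caps is classical [15]. We prove the comparison we need by Stein's averaging argument [16]. Volume products of caps and their polars appear in [17]. Steiner points give an analogous quadratic saving for Euclidean spanners [18].

## 3 Problem Formulation

Let $K,N,D\ge2$, and write $[N]=\{1,\dots,N\}$. Fix any norm $\|\cdot\|$ on $\mathbb R^D$, with unit ball $B$ and dual norm $\|\cdot\|_*$. Texts are represented by points of a Borel set $\mathcal X\subseteq B$. We write $|A|$ for volume, or for cardinality when $A$ is finite. The letters $c,C$, with or without subscripts, denote positive absolute constants. In particular, they do not depend on $D$ or on the norm.

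**Pipeline Formulation.** Round $t\in[T]$ starts with a query $x_{t,1}\in\mathcal X$, which may depend on earlier rounds. At subtask $i\in[K]$ the learner sees $x_{t,i}$ and selects an LLM $a_{t,i}\in[N]$. It then observes the output
$$x_{t,i+1}=o_i(x_{t,i},a_{t,i},\omega_{t,i}),$$
where $\omega_{t,i}$ is a fresh, unobserved random seed whose law does not depend on $t$. It also observes a net reward $y_{t,i}\in[-1,1]$ with conditional mean $n_i(x_{t,i},a_{t,i})$. As in [1], the net reward is accuracy minus a weighted cost. The maps $o_i$ and $n_i$ are unknown. The pipeline is *deterministic* if $o_i$ ignores the seed, which is the case considered in [1].

**Stability Assumption.** For a known $L\in[0,1]$ and all $i,a,\omega,x,p$,
$$|n_i(x,a)-n_i(p,a)|\le\|x-p\|,\qquad \|o_i(x,a,\omega)-o_i(p,a,\omega)\|\le L\|x-p\|.$$
These are the Lipschitz conditions of [1, Lemma 3], with rewards rescaled. The **memory** of the pipeline is
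$$\tau=\min\{K,\ 1/(1-L)\}.$$
It is within a factor of two of the propagation factor $\sum_{j<K}L^j$ in that lemma.

**Compounding Factor.** We define
$$\Gamma=\max_{\|f\|_*=1}\left(\frac{|B|}{|\{x\in B:\ f(x)\ge1-1/\tau\}|}\right)^{1/D}.\tag{1}$$
If $\mathbf e$ is a unit vector with $f(\mathbf e)=1$, the cap in (1) contains $(1-\frac1{2\tau})\mathbf e+\frac1{2\tau}B$. Hence $1\le\Gamma\le2\tau$.

**Problem Objective.** Put $V_{K+1}=0$ and
$$Q_i(x,a)=n_i(x,a)+\mathbb E\,V_{i+1}(o_i(x,a,\omega)),\qquad V_i(x)=\max_aQ_i(x,a).$$
By backward induction, $Q_i(\cdot,a)$ and $V_i$ are $(K-i+1)$-Lipschitz and bounded in absolute value by $K-i+1$. The **regret** against the dynamic pipeline oracle is
$$R_T=\sum_{t=1}^T\Big(V_1(x_{t,1})-\sum_{i=1}^Kn_i(x_{t,i},a_{t,i})\Big)\le 2KT .$$
The **minimax regret** $\mathfrak R_T$ is the infimum over learners of the supremum of $\mathbb ER_T$ over all $\mathcal X$, pipelines and query sequences as above. We write $\iota=\log(KNT)$.

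## 4 Overlap Bandits Algorithm

The algorithm has one parameter, a radius $r\in(0,1]$. Set $r_i=r$ if $\tau<K$, and $r_i=r(1-1/K)^{K-i}$ if $\tau=K$. In both cases
$$r/3\le r_i\le r,\qquad Lr_i\le(1-1/\tau)\,r_{i+1}\quad(i<K).\tag{2}$$
Subtask $i$ has a finite set $G_i\subset\mathbb R^D$ of **anchors**. Let $G_i(x)$ be the set of anchors within distance $r_i$ of $x$. We require that, for all $x,p\in\mathcal X$,
$$\|x-p\|\le2(1-1/\tau)\,r_i\quad\Longrightarrow\quad G_i(x)\cap G_i(p)\ne\emptyset.\tag{3}$$
Lemma 2 constructs such sets. Anchors that lie in no $G_i(x)$ are never selected, and we discard them.

The algorithm keeps a weight $w_i(m,a)$ for each subtask, anchor and LLM. Its value estimates are
$$F_i(x)=\max\{w_i(m,a):\ m\in G_i(x),\ a\in[N]\},\qquad F_{K+1}=0.$$
Mode S handles sampled outputs. It uses the step sizes and bonuses
$$\gamma_\nu=\frac{2K}{2K+\nu-1},\qquad\beta_\nu=6K\sqrt{\iota\gamma_\nu}.$$
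Mode D handles deterministic outputs.

**Algorithm 1: Overlap Bandits**

1. Set every weight to $K$.
2. In each round, for $i=1,\dots,K$, with current input $x$:
   1. Select $(m,a)\in G_i(x)\times[N]$ with the largest $w_i(m,a)$.
   2. Run LLM $a$, and observe its output $x'$ and net reward $y$.
   3. *Mode S.* Let $z=y+F_{i+1}(x')$. If this is the $\nu$-th selection of $(i,m,a)$, set
   $$w_i(m,a)\leftarrow(1-\gamma_\nu)\,w_i(m,a)+\gamma_\nu(z+\beta_\nu).$$
   4. *Mode D.* Obtain an upper estimate $\bar y$ of $n_i(x,a)$, and let $z=\bar y+F_{i+1}(x')$. Set $w_i(m,a)\leftarrow\min\{w_i(m,a),z\}$. For every other $m'\in G_i$, set
   $$w_i(m',a)\leftarrow\min\{w_i(m',a),\ z+K(\|x-m'\|+3r)\}.$$

**Incorporating Reward and Cost Models.** Mode D accepts any upper confidence bound $\bar y$ on the immediate net reward, such as the neural index of [1]. If net rewards are observed exactly, it uses $\bar y=y$.

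**Differences from Existing Discretization Methods.** In a partition, the input determines its cell. Here an input lies in many balls, and the learner chooses among them together with the LLM. Each subtask still makes exactly one LLM call.

## 5 Theoretical Results

We first bound the volume of the intersection of two balls (Lemma 1) and use it to construct the anchors (Lemma 2). We then exhibit fixed weights that are nearly optimal (Lemma 3) and show that the learned weights stay above them (Lemma 4). This gives the upper bounds. The lower bounds use the section at the base of the smallest cap (Lemma 5). All proofs are in the Appendix.

**Lemma 1 (Overlap Volume).** *If $\|y\|\le1-1/\tau$, then $|(B-y)\cap(B+y)|\ge(2\Gamma)^{-D}|B|$.*

**Lemma 2 (Number of Anchors).** *There is $C_0\ge2$ such that, for every $r\in(0,1]$, there are sets $G_i$ satisfying (3) with*
$$|G_i|\le M:=K\,(C_0\Gamma/r)^D.$$

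**Lemma 3 (Reference Weights).** *There are weights $\theta_i(m,a)$, with value estimates $F^\theta_i$, such that for all $i$, $a$, $x\in\mathcal X$ and $m\in G_i(x)$:*

*(a) $\theta_i(m,a)\le n_i(x,a)+\mathbb E\,F^\theta_{i+1}(o_i(x,a,\omega))$;*

*(b) $Q_i(x,a)-2Kr\le\theta_i(m,a)\le Q_i(x,a)$.*

Inequality (a) has no error term. Selecting by $\theta$ therefore earns at least $F_1^\theta$ in expectation, and the error in (b) is paid once per query instead of once per subtask.

**Lemma 4 (Optimism).** *In Mode S with $M\le T$, with probability at least $1-1/T$ we have $w\ge\theta$ at all times. In Mode D on a deterministic pipeline, $w\ge\theta$ holds as long as every estimate satisfies $\bar y\ge n_i(x,a)$.*

**Theorem 1 (Regret with Sampled Outputs).** *With a suitable $r$, Mode S satisfies*
$$\mathbb ER_T\le C\,KT\,\Gamma\left(\frac{K^4N\iota}{T}\right)^{1/(D+2)}.$$

**Theorem 2 (Regret with Deterministic Outputs).** *Suppose the pipeline is deterministic. With a suitable $r$, every run of Mode D in which all estimates satisfy $\bar y_{t,i}\ge n_i(x_{t,i},a_{t,i})$ has*
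$$R_T\le C\,KT\,\Gamma\left(\frac{K^4N}{T}\right)^{1/D}+2\sum_{t,i}\big(\bar y_{t,i}-n_i(x_{t,i},a_{t,i})\big).$$

The last sum is the cost of estimating immediate rewards, which is what neural bandit analyses control [1, 2]. The first term is the additional cost of learning downstream effects.

For the lower bounds, let $f$ attain the maximum in (1), and let $\mathbf e$ be a unit vector with $f(\mathbf e)=1$. Write each point as $x=u+v\mathbf e$ with $u\in\ker f$. We call $u$ its *position* and $v=f(x)$ its *height*. Define the $(D-1)$-dimensional convex bodies
$$B_0=B\cap\ker f,\qquad S=\{u\in\ker f:\ \|u+(1-1/\tau)\mathbf e\|\le1\}.$$

**Lemma 5 (Thin Sections).** *We have $|S|\le2D\tau\,\Gamma^{-D}|B_0|$. Moreover, let $\tau\ge2$, $\delta>0$, $0\le\lambda\le1/\tau$ and $u\in\ker f$. If $|v|\ge\delta$ or $u\notin2\delta(S\cup-S)$, then*
$$\|u+v\mathbf e\|\ge(1-\lambda)|v|+\lambda\delta.$$

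Thus a non-expansive LLM can raise the height by about $\delta/\tau$ on a very small set of positions, while nearly preserving the gains of earlier subtasks. Over $\tau$ subtasks these gains add up to about $\delta$.

**Theorem 3 (Lower Bound with Sampled Outputs).** *For every norm, every $L\in[1/2,1]$ and all $K,N,T$,*
$$\mathfrak R_T\ge c\,KT\min\left\{1,\ \Gamma\left(\frac{N}{\tau^6T}\right)^{1/(D+2)}\right\}.$$
*This holds with i.i.d. queries and known, noiseless, linear net rewards.*

**Theorem 4 (Lower Bound with Deterministic Outputs).** *Let $L=1$, $\kappa=\min\{1,(\log_2N)/D\}$ and $1\le T\le N^{\lfloor K/4\rfloor}/K^2$. For every norm and every learner, some deterministic pipeline with known, noiseless, linear net rewards and some query sequence give*
$$\mathbb ER_T\ge c\,\kappa^2KT\min\{1,\ \Gamma\,(K^6T)^{-1/D}\}.$$

For $N\le2^D$ and this range of $T$, Theorem 4 matches the smaller of $2KT$ and the bound of Theorem 2, up to a factor $C\kappa^{-2}K^{10/D}$. Here $\kappa\ge1/D$.

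Taking $D=3$, $N=2$ and the largest allowed $T$ gives regret $T^{2/3}/\mathrm{polylog}(T)$ with $K=O(\log T)$. A bound $\mathrm{poly}(K,N,D)\sqrt T$ is therefore impossible under the Lipschitz conditions alone. Some further hypothesis, such as the alignment condition of [1], is necessary for that rate.

## 6 Comparing Embedding Norms

**Theorem 5 (Range of the Compounding Factor).**

*(a) Every norm satisfies $c\sqrt\tau\le\Gamma\le2\tau$.*

*(b) For the $\ell_q$ norm with $1\le q\le2$, $\Gamma$ is within absolute constant factors of $\tau^{\frac1q+\frac{1-1/q}{D}}$.*

*(c) For the $\ell_\infty$ norm, $\Gamma\ge\tau/2$.*

Theorems 1 and 3, together with $R_T\le2KT$, give our main conclusion.

**Corollary 1 (Minimax Regret).** *For every norm, every $L\in[1/2,1]$ and all $K,N,T$,*
$$c\,K^{-6/(D+2)}\ \le\ \frac{\mathfrak R_T}{KT\min\{1,\ \Gamma\,(N/T)^{1/(D+2)}\}}\ \le\ C\,(K^4\iota)^{1/(D+2)}.$$
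*In particular, $\mathfrak R_T$ is determined up to absolute constants whenever $D\ge\log(K\iota)$.*

For $L=1$ and $\epsilon$ below an absolute constant, the table gives the number of queries needed to reach regret $\epsilon KT$. It omits factors $C^{\pm D}K^{\pm O(1)}$ and logarithms.

| Norm | Queries necessary and sufficient |
|---|---|
| Euclidean | $N(\sqrt K/\epsilon)^{D+2}$ |
| $\ell_q$ with $1<q<2$ | $N(K^{1/q}/\epsilon)^{D+2}$ |
| $\ell_1$ or $\ell_\infty$ | $N(K/\epsilon)^{D+2}$ |
| any norm | $N(\Gamma/\epsilon)^{D+2}$ |

All these unit balls have the same covering numbers up to $C^D$. Covering numbers and Lipschitz constants therefore do not determine the sample complexity of reinforcement learning.

## 7 Conclusion

We determined how errors compound when LLMs are selected online in a non-expansive pipeline. The answer is set by the smallest cap of the unit ball of the embedding norm. For Euclidean embeddings it is essentially the square root of the pipeline's memory, and no norm does substantially better.

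Our bounds differ by a factor $K^{O(1/D)}$, so the exact power of $K$ in a fixed small dimension remains open. For deterministic pipelines, the sharp dependence on $\kappa$ is also open, as is the regime in which $T$ exceeds the number of LLM combinations.

## References

1. Atalar, B., Zhang, E., Joe-Wong, C.: Neural bandit based optimal LLM selection for a pipeline of subtasks. arXiv:2508.09958 (2025)
2. Zhou, D., Li, L., Gu, Q.: Neural contextual bandits with UCB-based exploration. ICML (2020)
3. Chen, L., et al.: Optimizing model selection for compound AI systems. arXiv:2502.14815 (2025)
4. Yang, L.F., Ni, C., Wang, M.: Learning to control in metric space with optimal regret. arXiv:1905.01576 (2019)
5. Song, Z., Sun, W.: Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475 (2019)
6. Sinclair, S.R., Banerjee, S., Yu, C.L.: Adaptive discretization in online reinforcement learning. Operations Research 71 (2023)
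7. Domingues, O.D., Ménard, P., Pirotta, M., Kaufmann, E., Valko, M.: Kernel-based reinforcement learning: a finite-time analysis. ICML (2021)
8. Long, K., Li, Y., Wu, X.: Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218 (2026)
9. Maran, D., Metelli, A.M., Papini, M., Restelli, M.: Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. COLT (2024)
10. Jin, C., Allen-Zhu, Z., Bubeck, S., Jordan, M.I.: Is Q-learning provably efficient? NeurIPS (2018)
11. Dong, S., Van Roy, B., Zhou, Z.: Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366 (2019)
12. Philipp, E.A., Aragone, L.S., Parente, L.A.: Fully discrete schemes for monotone optimal control problems. arXiv:1407.1790 (2014)
13. Akian, M., Gaubert, S., Lakhoua, A.: The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. SIAM J. Control Optim. 47 (2008)
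14. Pola, G., Girard, A., Tabuada, P.: Approximately bisimilar symbolic models for nonlinear control systems. Automatica 44 (2008)
15. Bárány, I., Larman, D.G.: Convex bodies, economic cap coverings, random polytopes. Mathematika 35 (1988)
16. Stein, S.: The symmetry function in a convex body. Pacific J. Math. 6 (1956)
17. Arya, S., da Fonseca, G.D., Mount, D.M.: Economical convex coverings and applications. SODA (2023)
18. Le, H., Solomon, S.: Truly optimal Euclidean spanners. FOCS (2019)
19. Artstein-Avidan, S., Giannopoulos, A., Milman, V.D.: Asymptotic Geometric Analysis, Part I. AMS (2015)

## Appendix: Proofs

We use the following classical facts; see [19].

- **(F1)** (Prékopa, Brunn) The convolution of the indicators of two convex bodies is log-concave. Among parallel hyperplane sections of a symmetric convex body, the central one is largest.
- **(F2)** (Rogers–Shephard) A $k$-dimensional convex body $A$ satisfies $|A-A|\le4^k|A|$.
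- **(F3)** (Bourgain–Milman, Blaschke–Santaló) A symmetric convex body $A\subset\mathbb R^D$ with polar $A^\circ$ satisfies $c^D\mathsf v_D^2\le|A||A^\circ|\le\mathsf v_D^2$. Here $\mathsf v_D$ is the volume of the Euclidean unit ball.
- **(F4)** In a $k$-dimensional normed space, every subset of a ball of radius $R$ contains a $\sigma$-net of size at most $(1+2R/\sigma)^k$.

### Proof of Lemma 1

Let $U(z)=|B\cap(2z-B)|$. By translation and the symmetry of $B$, the volume in the lemma equals $U(y)$. By (F1), $\log U$ is concave, and it is finite near $y$. It therefore has a supergradient at $y$.

Let $g$ be the negative of this supergradient, normalized so that $\|g\|_*=1$. If the supergradient is zero, let $g$ be any unit functional. Then $U\le U(y)$ on the cap $A=\{z\in B:g(z)\ge g(y)\}$. Since $g(y)\le1-1/\tau$, we have $|A|\ge\Gamma^{-D}|B|$.

Parametrize a pair of points of $A$ by its first point and its midpoint $z\in A$. This gives
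$$|A|^2=2^D\int_A|A\cap(2z-A)|\,dz\le2^D|A|\,U(y).$$
Hence $U(y)\ge2^{-D}|A|\ge(2\Gamma)^{-D}|B|$. ∎

### Proof of Lemma 2

We first treat radius 1. Call a pair $(x,p)$ *admissible* if its midpoint $b$ lies in $B$ and $y=(x-p)/2$ has norm at most $1-1/\tau$. Let $A=(B-y)\cap(B+y)$, which is contained in $B$. For $h\in A$,
$$\|h/2\pm y\|\le\tfrac12\|h\pm y\|+\tfrac12\|y\|\le1-\tfrac1{2\tau}.$$
So every point of $b+A/2$ is within $1-1/(2\tau)$ of both $x$ and $p$. This set lies in $2B$. By Lemma 1, a uniform point of $2B$ falls in it with probability at least $(8\Gamma)^{-D}$.

Admissible pairs lie in $2B\times2B$. By (F4), they contain a $1/(2\tau)$-net of size at most $(9\tau)^{2D}$, with respect to the larger of the two distances. Draw $\lceil2D(8\Gamma)^D\log(9\tau)\rceil$ independent uniform points of $2B$. By a union bound, with positive probability they meet the set $b+A/2$ of every pair in the net. Fix such a sample $G$. Every admissible pair then has a point of $G$ within distance 1 of both its members.

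Now let $\mathcal N_i$ be an $r_i$-net of $B$ of size at most $(3/r_i)^D$, and put $G_i=\mathcal N_i+r_iG$. Take $x,p$ as in (3), and a point of $\mathcal N_i$ within $r_i$ of their midpoint. Subtracting this point and dividing by $r_i$ makes the pair admissible, which proves (3). The size bound follows from $r_i\ge r/3$ and $\log(9\tau)\le3K$. ∎

### Proof of Lemma 3

Define
$$\theta_i(m,a)=\sup\{Q_i(p,a):\ p\in\mathcal X,\ m\in G_i(p)\}-2r(K-i+1).$$
Fix $x$ with $m\in G_i(x)$. Every $p$ in the supremum has $\|x-p\|\le2r_i\le2r$. The Lipschitz bound on $Q_i$ gives the upper inequality in (b), and taking $p=x$ gives the lower one.

For (a), fix such a $p$. Let $x'$ and $p'$ be the outputs of LLM $a$ on $x$ and $p$ with the same seed. If $i<K$, then (2) gives
$$\|x'-p'\|\le2Lr_i\le2(1-1/\tau)r_{i+1}.$$
By (3), $x'$ and $p'$ share an anchor. The definition of $\theta_{i+1}$ then gives
$$V_{i+1}(p')\le F^\theta_{i+1}(x')+2r(K-i).$$
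This also holds for $i=K$, where both sides are zero. Take expectations and add $n_i(p,a)\le n_i(x,a)+2r$. Taking the supremum over $p$ proves (a). ∎

### Proof of Lemma 4

Initially $w=K\ge\theta$. Whenever $w\ge\theta$, we also have $F_i\ge F_i^\theta$.

*Mode S.* Fix $(i,m,a)$. At its $j$-th selection, let $z_j$ be the target, and let $\zeta_j$ be $y+F^\theta_{i+1}(x')$ minus its conditional mean given everything before the LLM call. Put $\zeta_j=0$ if there is no $j$-th selection. The $\zeta_j$ are martingale differences. By Lemma 3(b) and $r\le1$, the quantity $y+F^\theta_{i+1}(x')$ lies in $[-3K,K]$.

After $\nu\ge1$ selections,
$$w_i(m,a)=\sum_{j=1}^\nu\gamma_\nu^j(z_j+\beta_j),\qquad\gamma_\nu^j=\gamma_j\prod_{l=j+1}^\nu(1-\gamma_l).$$
The coefficients sum to 1 because $\gamma_1=1$. They increase with $j$, since $\gamma_\nu^{j+1}/\gamma_\nu^j=(2K+j-1)/j$. Hence $\sum_j(\gamma_\nu^j)^2\le\gamma_\nu$. The Azuma–Hoeffding inequality gives
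$$\Pr\Big(\sum_j\gamma_\nu^j\zeta_j<-\beta_\nu\Big)\le\exp\Big(-\frac{2\beta_\nu^2}{16K^2\gamma_\nu}\Big)\le(KNT)^{-4}.$$
There are at most $KNMT\le KNT^2$ choices of $(i,m,a,\nu)$. With probability at least $1-1/T$, none of these events occurs.

In that case we argue by induction over the updates. If $w\ge\theta$ has held so far, Lemma 3(a) gives $z_j\ge\theta_i(m,a)+\zeta_j$ for all $j\le\nu$. Since $\beta_j\ge\beta_\nu$, the new weight is at least $\theta_i(m,a)$.

*Mode D.* Suppose $w\ge\theta$ before an update. Lemma 3 gives
$$z\ge n_i(x,a)+F_{i+1}^\theta(x')\ge\theta_i(m,a)\ge Q_i(x,a)-2Kr.\tag{4}$$
For another anchor $m'$, pick $p\in\mathcal X$ with $m'\in G_i(p)$. Then
$$\theta_i(m',a)\le Q_i(p,a)\le Q_i(x,a)+K(\|x-m'\|+r)\le z+K(\|x-m'\|+3r).$$
So the update preserves $w\ge\theta$. ∎

### Proof of Theorem 1

Let $s=(K^4N\iota/T)^{1/(D+2)}$ and $r=C_0\Gamma s$. If $r>1$, the claim follows from $R_T\le2KT$ for any radius. Otherwise $M=Ks^{-D}\le T$, and Lemma 4 applies. Let $\Omega$ be the event that $w\ge\theta$ at all times.

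At subtask $i$ of round $t$, let $w_{t,i}$ be the selected weight before its update, and let $z_{t,i}$ be the target. With $(m,a)$ the selected pair, put
$$d_{t,i}=w_{t,i}-z_{t,i},\qquad\varepsilon_{t,i}=w_{t,i}-\theta_i(m,a).$$
We have $z_{t,i}=y_{t,i}+w_{t,i+1}$, where $w_{t,K+1}=0$. Therefore
$$w_{t,i}=\sum_{k\ge i}(d_{t,k}+y_{t,k}).\tag{5}$$
The weights are bounded, so the following quantities are finite:
$$\mathcal D_i=\mathbb E\Big[1_\Omega\sum_td_{t,i}\Big],\qquad\mathcal E=\max_i\mathbb E\Big[1_\Omega\sum_t\varepsilon_{t,i}\Big]\ge0.$$

*Step 1: bounding $\mathcal D_i$ by $\mathcal E$.* Consider a triple $(i,m,a)$ that is selected $J\ge1$ times. Let $\varepsilon_\nu$ be its value of $w-\theta$ after $\nu$ updates. At its $\nu$-th selection, the update rule gives
$$d_{t,i}=\beta_\nu+(\varepsilon_{\nu-1}-\varepsilon_\nu)/\gamma_\nu.$$
We have $1/\gamma_{\nu+1}-1/\gamma_\nu=1/(2K)$ and $\varepsilon_0\le4K$. On $\Omega$, all $\varepsilon_\nu$ are nonnegative. Summation by parts then bounds the sum of $d_{t,i}$ over these selections by
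$$\sum_{\nu=1}^J\beta_\nu+4K+\frac1{2K}\sum_{\nu=1}^{J}\varepsilon_{\nu-1}\ \le\ 21\sqrt{K^3\iota J}+\frac1{2K}\sum_{\nu=1}^J\varepsilon_{\nu-1}.$$
Here we used $\gamma_\nu\le2K/\nu$. Sum over the at most $NM$ pairs $(m,a)$, whose counts $J$ total $T$. By the Cauchy–Schwarz inequality,
$$\mathcal D_i\le21\sqrt{K^3\iota NMT}+\frac{\mathcal E}{2K}=21Ts+\frac{\mathcal E}{2K}.\tag{6}$$

*Step 2: bounding $\mathcal E$.* By Lemma 3(b) and (5),
$$\varepsilon_{t,i}\le\sum_{k\ge i}d_{t,k}+\Big[\sum_{k\ge i}y_{t,k}-Q_i(x_{t,i},a_{t,i})\Big]+2Kr.$$
The bracket has nonpositive mean, by the optimality of $Q_i$, and absolute value at most $2K$. Since $\Pr(\Omega^c)\le1/T$, its sum over $t$, multiplied by $1_\Omega$, has mean at most $2K$. Using (6),
$$\mathcal E\le21KTs+\mathcal E/2+2KrT+2K.$$
Thus $\mathcal E/2\le21KTs+2KrT+2K$. A second use of (6) gives
$$\sum_i\mathcal D_i\le42KTs+2KrT+2K.$$

*Step 3: regret.* On $\Omega$ we have $V_1(x_{t,1})\le F_1^\theta(x_{t,1})+2Kr\le w_{t,1}+2Kr$. By (5),
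$$V_1(x_{t,1})-\sum_iy_{t,i}\le2Kr+\sum_id_{t,i}.$$
Off $\Omega$, the left side is at most $2K$. Its sum over $t$ has mean $\mathbb ER_T$. Therefore
$$\mathbb ER_T\le4KrT+42KTs+4K\le CKT\Gamma s,$$
because $\Gamma\ge1$ and $Ts\ge1$. ∎

### Proof of Theorem 2

Let $s=(K^4N/T)^{1/D}$ and $r=C_0\Gamma s$. As before, we may assume $r\le1$. Then $M=T/(K^3N)$. Define $w_{t,i}$, $z_{t,i}$ and $d_{t,i}$ as above, and put
$$W_t=\sum_i\big(\bar y_{t,i}-n_i(x_{t,i},a_{t,i})\big),\qquad\Delta_t=\max_i\sum_{k\ge i}d_{t,k}.$$
Identity (5) holds with $\bar y$ in place of $y$. It shows that $\Delta_t\le2K$. Together with optimism, it shows that the regret of round $t$ is at most $2Kr+\Delta_t+W_t$.

In a deterministic pipeline, the mean rewards collected from subtask $i$ onward total at most $Q_i(x_{t,i},a_{t,i})$. Hence (5) also gives
$$w_{t,i}\le Q_i(x_{t,i},a_{t,i})+\Delta_t+W_t.\tag{7}$$

For $\Delta=2^jKr$ with $j\ge0$ an integer, call round $t$ *$\Delta$-heavy* if $\Delta<\Delta_t\le2\Delta$ and $W_t<\Delta_t$. A round that is not heavy for any $\Delta$ has regret at most $3Kr+2W_t$. A $\Delta$-heavy round has regret at most $6\Delta$, and it contains a subtask with $d_{t,i}>\Delta/K$. Charge the round to the triple $(i,m,a)$ selected at one such subtask. We count the $\Delta$-heavy rounds in two ways.

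*First count.* By (7) and Lemma 3(b), the charged weight exceeds $\theta$ by at most $6\Delta$. The update lowers it by more than $\Delta/K$. Weights never increase and never fall below $\theta$. So each triple is charged at most $6K$ times, and there are at most $6K^2NM$ such rounds.

*Second count.* Suppose $\Delta_0:=16K^2r\le\Delta\le2K$. Let $\ell=\Delta/(4K^2)$, which lies in $[4r,1]$. By (F4), we can partition $\mathcal X$ into at most $(5/\ell)^D\le M(\Delta_0/\Delta)^D$ cells of diameter at most $\ell$.

Take two $\Delta$-heavy rounds $t'<t$ that are charged at the same subtask $i$ and LLM $a$, with inputs in the same cell. The anchor selected in round $t$ is within $\ell+r$ of $x_{t',i}$. The update in round $t'$ therefore ensures
$$z_{t,i}+\Delta/K\le w_{t,i}\le z_{t',i}+K(\ell+4r)\le z_{t',i}+\Delta/(2K).$$
So the targets of these rounds decrease by at least $\Delta/(2K)$ each time.

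By (4) and (7), each target lies between $Q_i(x_{t,i},a)-2Kr$ and $Q_i(x_{t,i},a)+4\Delta$. The function $Q_i(\cdot,a)$ varies by at most $K\ell$ on the cell. All these targets thus lie in an interval of length $5\Delta$, so there are at most $11K$ of them.

Combining the two counts and using $D\ge2$, the number of $\Delta$-heavy rounds is at most
$$11K^2NM\min\{1,(\Delta_0/\Delta)^2\}.$$
Multiply by $6\Delta$ and sum over the dyadic values of $\Delta$. The heavy rounds contribute at most $CK^2NM\Delta_0=16CKrT$. Adding the other rounds proves the theorem. ∎

### Proof of Lemma 5

Normalize volume as $du\,dv$. By (F1), $|B|\le2|B_0|$. The smallest cap contains the cone with apex $\mathbf e$ and base $S+(1-1/\tau)\mathbf e$. This cone has volume $|S|/(D\tau)$. Hence $|S|/(D\tau)\le\Gamma^{-D}|B|\le2\Gamma^{-D}|B_0|$.

If $|v|\ge\delta$, the second claim follows from $\|u+v\mathbf e\|\ge|f(u+v\mathbf e)|=|v|$. Otherwise, by symmetry, we may assume $0\le v<\delta$. The set $S$ is convex and contains 0, and $1-1/\tau\ge1/2$. So $u\notin2\delta S$ implies $(1-1/\tau)u/\delta\notin S$. This means that
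$$\|u+\delta\mathbf e\|>\frac{\delta}{1-1/\tau}\ge\delta+\delta/\tau.$$
By the triangle inequality, $\|u+v\mathbf e\|\ge v+\delta/\tau\ge(1-\lambda)v+\lambda\delta$. ∎

### Proof of Theorem 3

Here $\tau\ge2$. For a small constant $c_1\le1/8$, put
$$\delta=c_1\min\{1,\ \Gamma(N/(\tau^6T))^{1/(D+2)}\},\qquad\lambda=1/(6\tau).$$
We draw a random pipeline, so it suffices to consider deterministic learners.

*Construction.* Choose a maximal set $P\subset\frac12B_0$ in which differences of distinct points avoid $2\delta(S\cup-S)$. Since $2\delta S\subseteq\frac12B_0$, we may start from two antipodal points of norm $1/2$, so $|P|\ge2$. By maximality, the translates of $2\delta(S\cup-S)$ by $P$ cover $\frac12B_0$. Lemma 5 then gives
$$|P|\ge\frac{\Gamma^D}{4D\tau\,(4\delta)^{D-1}}.\tag{8}$$
Let $\mathcal X=P+[0,\frac12]\mathbf e$. Queries are i.i.d., with position uniform on $P$ and an independent height uniform on $[0,\frac12]$. Every net reward equals the height of the input.

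Split $P$ into two classes, each holding at least a third of the points. For $p$ in the first class, cut the real line at the points of $\delta\mathbb Z$. For $p$ in the second, cut it at $\delta(\mathbb Z+\frac12)$. A *cell* is a pair $(p,I)$, where $I$ is one of the resulting intervals and meets $[0,\frac12]$. There are at most $|P|/\delta$ cells. Let $g_I$ be the tent function equal to 1 at the center of $I$ and 0 at its ends.

For each subtask and cell, draw an independent uniform *label* in $[N]$. For $x=p+v\mathbf e$ in the cell $(p,I)$, set $\vartheta_i(x,a)=\delta g_I(v)$ if $a$ is the label, and $\vartheta_i(x,a)=0$ otherwise. This function is 2-Lipschitz in $v$.

Let $Z(\xi,\vartheta)$ be the $\xi$-quantile of the density $1+\vartheta(2z-1)$ on $[0,1]$. That density has mean $\frac12+\frac\vartheta6$. Implicit differentiation gives
$$0\le\frac{\partial Z}{\partial\vartheta}=\frac{Z(1-Z)}{1+\vartheta(2Z-1)}\le\frac12\qquad(0\le\vartheta\le\delta).$$
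The seed $\omega=(p',\xi)$ is uniform on $P\times[0,1]$, and the output is $p'+v'\mathbf e$, where
$$v'=L\big[(1-2\lambda)v+\lambda Z(\xi,\vartheta_i(x,a))\big]\in[0,\tfrac12].$$

*Stability.* Fix the seed and the LLM, and take two inputs whose heights differ by $h\ge0$. If their positions agree, the outputs are at distance at most $L(1-\lambda)h$. If their positions differ, the outputs are at distance at most $L[(1-2\lambda)h+\lambda\delta/2]$. By Lemma 5, applied with $2\lambda$, this is at most $L$ times the distance between the inputs.

*Cost of a mistake.* For a fixed position, seed and LLM, $v'$ has slope at least $L(1-3\lambda)$ as a function of $v$. The new position does not depend on the input. By backward induction, $V_{i+1}$ has slope at least $\sum_{j=0}^{K-i-1}(L(1-3\lambda))^j$ in the height.

If $i\le K/2$, this sum includes every integer $0\le j<\tau/2$. For such $j$, Bernoulli's inequality gives $L^j\ge1/2$ and $(1-3\lambda)^j\ge3/4$. So the slope is at least $3\tau/16$.

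Call a visit to a cell *central* if $g_I(v)\ge1/2$. A *mistake* is a central visit at which the learner does not select the label. Couple the two choices by using the same seed. A mistake at a subtask $i\le K/2$ then has
$$V_i(x)-Q_i(x,a)\ge\frac{3\tau}{16}\cdot L\lambda\cdot\frac{\delta}{12}\ge\frac\delta{768}.\tag{9}$$

*Probability of a mistake.* Fix a round $t$ and a subtask $i$. Given the earlier rounds, the position of $x_{t,i}$ is uniform on $P$ and independent of its height. The height has density at most $(1+\delta)/(L\lambda)\le14\tau$. So any given cell is visited with conditional probability at most
$$\pi=14\tau\delta/|P|.$$
The tents of the two classes sum to 1 at every height. Hence the visit is central with probability at least $1/3$.

Fix a cell of subtask $i$, and fix all other labels. Let $\mathbb P_a$ be the law of the interaction when this cell has label $a$. Let $\mathbb P_0$ be the law when $\vartheta_i=0$ on the cell. The bound $\pi$ also holds under $\mathbb P_0$. Since
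$$-\int_0^1\log(1+\vartheta(2z-1))\,dz\le\delta^2,$$
the chain rule gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\delta^2\pi T$. By the inequalities of Pinsker and Jensen,
$$\frac1N\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\epsilon_0:=\sqrt{\delta^2\pi T/N}.$$

Let $\chi$ be the conditional probability, given the earlier rounds, of a central visit to this cell in round $t$. Let $\chi_a$ be the conditional probability of such a visit together with a selection other than $a$. The label affects only the output of subtask $i$. So $\chi$ and $\chi_a$ are the same functions of the history under $\mathbb P_0,\dots,\mathbb P_N$. They take values in $[0,\pi]$, and $\sum_a\chi_a=(N-1)\chi$. Therefore
$$\frac1N\sum_a\mathbb E_a\chi_a\ \ge\ \frac12\mathbb E_0\chi-\pi\epsilon_0\ \ge\ \frac1{2N}\sum_a\mathbb E_a\chi-\frac32\pi\epsilon_0.$$
Average over the other labels and sum over the cells. The probability of a mistake at $(t,i)$ is at least $\frac16-21\tau\epsilon_0$.

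By (8) and $\Gamma\le2\tau$,
$$\tau^2\epsilon_0^2\le\frac{D\tau^4(4\delta)^{D+2}T}{N\Gamma^D}\le\frac{4D\tau^6T}{N}\Big(\frac{4\delta}\Gamma\Big)^{D+2}\le4D(4c_1)^{D+2}.$$
For a small absolute $c_1$, the probability of a mistake is thus at least $1/12$.

Finally, telescoping gives $\mathbb ER_T=\mathbb E\sum_{t,i}[V_i(x_{t,i})-Q_i(x_{t,i},a_{t,i})]$, and every term is nonnegative. By (9), the regret averaged over the labels is at least $T\lfloor K/2\rfloor\delta/(12\cdot768)$. ∎

### Proof of Theorem 4

Here $\tau=K$, and the condition on $T$ forces $K\ge4$. For a small constant $c_2\le1/6$, put
$$H=\lfloor K/4\rfloor\ge K/7,\qquad\mu=\kappa/4,\qquad s=(K^6T)^{-1/D},\qquad\delta=c_2\mu\min\{1,\Gamma s\}.$$
Since $1-\mu\ge2^{-2\mu}$, we have $(1-\mu)^{-(D-1)}\le\sqrt N$. As before, the pipeline is random and the learner is deterministic.

*Construction.* Let $\mathcal X=\frac12B_0+[0,\frac12]\mathbf e$. The queries cycle through the points $3l\delta\,\mathbf e$ for $l\in[J]$, where $J=\lfloor1/(6\delta)\rfloor\ge1/(12\delta)$. Subtasks $i>2H$ copy their input, and their net reward is its height. Subtasks $i\le2H$ have net reward zero and output
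$$o_i(x,a)=(1-\mu)x+\mu\big(b_{i,a}+g_i(x)\mathbf e\big).$$
Here the $b_{i,a}$ are independent and uniform on $\frac12B_0$, and $g_i:\mathcal X\to[0,\frac12]$ is a 1-Lipschitz function defined below. These maps are non-expansive and send $\mathcal X$ into itself.

Starting from any query, the selections $a_1,\dots,a_{i-1}$ lead to the position
$$\mu\sum_{k<i}(1-\mu)^{i-1-k}\,b_{k,a_k}.\tag{10}$$
For each $l$, draw an independent uniform *planted sequence* in $[N]^{2H}$. Let $u_i^l$ be its position (10).

For $H<i\le2H+1$, let $\rho_i=(1-\mu/K)^{i-H-1}$, which is at least $15/16$. Define
$$\underline v_i^l=3l\delta\rho_i,\qquad v_i^l=\underline v_i^l+(1-\rho_i)\delta,\qquad x_i^l=u_i^l+v_i^l\mathbf e.$$
For $x=u+v\mathbf e$, set $g_i(x)=v$ when $i\le H$. When $H<i\le2H$, set
$$g_i(x)=\max\Big\{(1-\tfrac1K)v,\ \ \max_{l\in[J]}\Big[(1-\tfrac1K)v_i^l+\tfrac\delta K-\|x-x_i^l\|\Big]\Big\}.$$
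Call term $l$ *active* at $x$ if it exceeds $(1-\frac1K)v$. By Lemma 5 with $\lambda=1/K$, this requires
$$|v_i^l-v|<\delta\quad\text{and}\quad u_i^l-u\in2\delta(S\cup-S).\tag{11}$$

*Heights.* We claim that from query $l$, the height at subtask $i\in(H,2H+1]$ lies in $[\underline v_i^l,v_i^l]$. This holds at $i=H+1$. Suppose it holds at $i\le 2H$. The height is then at distance at least $\delta$ from $v_i^{l'}$ for every $l'\ne l$, so only term $l$ can be active. Hence
$$(1-\tfrac1K)\underline v_i^l\le g_i(x)\le(1-\tfrac1K)v_i^l+\tfrac\delta K,$$
which gives the claim at $i+1$.

The planted sequence passes through the points $x_i^l$ and ends at height $v^l_{2H+1}$. A trajectory on which term $l$ is never active ends at height $\underline v^l_{2H+1}$. Since $1-\rho_{2H+1}\ge\mu H/(2K)\ge\mu/14$, such a trajectory has regret at least
$$(K-2H)(1-\rho_{2H+1})\delta\ge K\mu\delta/28.\tag{12}$$

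*Collisions are rare.* Fix $i\in(H,2H]$ and let $A=2\delta(S-S)$. By (F2) and Lemma 5,
$$|A|\le(8\delta)^{D-1}\cdot2DK\,\Gamma^{-D}|B_0|.$$
Say that two independent uniform sequences *collide* if their positions (10) differ by an element of $A$.

They agree in all their first $i-1$ entries with probability at most $N^{-H}$. Otherwise, let their last disagreement among these entries be at index $i-1-j$. Each value of $j$ has probability at most $N^{-j}$. Condition on the two sequences, and on all the vectors $b_{k,a}$ except the one that the first sequence uses at that index. The difference of the positions is then uniform on a translate of $\frac12\mu(1-\mu)^jB_0$. It lies in $A$ with probability at most $N^{j/2}(2/\mu)^{D-1}|A|/|B_0|$.

Since $\sum_jN^{-j/2}\le4$, the collision probability, averaged over the $b_{k,a}$, is at most
$$\pi:=N^{-H}+8DK\,(16\delta/\mu)^{D-1}\,\Gamma^{-D}.$$

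*The learner misses the planted sequence.* Fix $l$. Query $l$ occurs in $n\le\min\{T,1+12\delta T\}$ rounds. Consider the run in which term $l$ is deleted from every $g_i$. This run is independent of the $l$-th planted sequence.

At subtask $i\in(H,2H]$, this run visits $n$ positions $u$ in the rounds with query $l$. Say that it *hits* at $i$ if $u_i^l$ lies in one of the $2n$ sets $u\pm2\delta S$. If it never hits, then (11) and the claim on heights show that term $l$ is inactive at all its states. The true run then coincides with it.

Condition on the vectors $b_{k,a}$ and on the other planted sequences. Shrink the $2n$ sets to make them disjoint without changing their union. Let $p_1,\dots,p_{2n}$ be their probabilities under the law of $u_i^l$. Two points of the same set differ by an element of $A$. So $\sum_jp_j^2$ is at most the conditional collision probability. By the inequalities of Cauchy–Schwarz and Jensen, a hit at $i$ has probability at most $\sqrt{2n\pi}$.

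The condition on $T$ gives $K^2nN^{-H}\le1$. We also have $\delta/\mu\le c_2\Gamma s$, $\Gamma\ge1$, $s^{D-1}\le K^{-3}$ and $Ts^D=K^{-6}$. These give
$$K^2(1+12\delta T)\cdot8DK(16\delta/\mu)^{D-1}\Gamma^{-D}\le8D(1+12c_2)(16c_2)^{D-1}\le1$$
for a small absolute $c_2$. Thus $n\pi\le2/K^2$. The probability of a hit at any of the $H$ subtasks is at most $2H/K\le1/2$.

Consequently, each round suffers the regret (12) with probability at least $1/2$. In a deterministic pipeline, no round has negative regret. Hence $\mathbb ER_T\ge KT\mu\delta/56$, which is the claimed bound. ∎

### Proof of Theorem 5

*(a)* The upper bound was shown in Sec. 3. For the lower bound, we estimate in two ways the volume of
$$\mathcal I=\{(x,g)\in B\times B^\circ:\ g(x)\ge\|g\|_*-1/\tau\}.$$
For each $g\ne0$, the set of admissible $x$ contains a cap as in (1). So $|\mathcal I|\ge\Gamma^{-D}|B||B^\circ|$, and by (F3) this is at least $(c/\Gamma)^D\mathsf v_D^2$.

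Now fix $x\in B$. Put $y=(1-1/\tau)x$ and $A=(B-y)\cap(B+y)$. If $(x,g)\in\mathcal I$ and $h\in A$, then $y+h\in B$, so
$$g(h)\le\|g\|_*-g(y)=\|g\|_*-g(x)+g(x)/\tau\le2/\tau.$$
Thus $g\in(2/\tau)A^\circ$. By (F3) and Lemma 1, $|A^\circ|\le(2\Gamma)^D\mathsf v_D^2/|B|$. Integrating over $x$ gives $|\mathcal I|\le(4\Gamma/\tau)^D\mathsf v_D^2$. Comparing the two estimates yields $\Gamma^2\ge c\tau/4$.

*(b)* Put $\eta=1/\tau$. For real $\alpha,\beta$ and $1\le q\le2$,
$$|\alpha+\beta|^q+|\alpha-\beta|^q\le2(\alpha^2+\beta^2)^{q/2}\le2|\alpha|^q+2|\beta|^q.$$
Take any unit functional $f$, with $\mathbf e$ and $B_0$ defined as in Sec. 5. For $u\in\ker f$ and $0\le v\le1$, we have $\|v\mathbf e-u\|\ge v$. Summing the displayed inequality over coordinates then gives
$$\|v\mathbf e+u\|^q\le v^q+2\|u\|^q\le v+2\|u\|^q.$$
So the cap contains every point with $1-\eta\le v\le1-\eta/2$ and $\|u\|^q\le\eta/4$. Since $|B|\le2|B_0|$, its share of the volume of $B$ is at least $(\eta/4)^{1+(D-1)/q}$.

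Conversely, let $f$ be the first coordinate. Its cap lies in $\{1-\eta\le v\le1,\ \|u\|^q\le2\eta\}$. The ball contains the double cone over $B_0$, so $|B|\ge2|B_0|/D$. The share of this cap is therefore at most $D(2\eta)^{1+(D-1)/q}$. Taking $D$-th roots proves (b).

*(c)* Let $f$ be the average of the coordinates. Its cap lies in the simplex $\{x:\ x_j\le1\text{ for all }j,\ \sum_j(1-x_j)\le D/\tau\}$. This simplex has volume $(D/\tau)^D/D!\le(3/\tau)^D$. Since $|B|=2^D$, we get $\Gamma\ge\tau/2$. ∎
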